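# Mixability Without Knowing the Loss: Minimax Rates for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who combines the advice of a pool of experts for $T$ rounds can reduce the regret from the usual $O(\sqrt T)$ to $O(1)$ if the loss function is *mixable*. If the loss is *exp-concave*, it is enough to average the advice. For other mixable losses, the rule for combining advice, or a parameterization that turns this rule into an average, is normally computed from the loss in advance.

So what is mixability worth if the loss is unknown, and each round only reveals the loss function of the outcome that occurred? I answer this for convex Lipschitz losses on a convex body in $\mathbb R^d$, with an arbitrary outcome space. For $d=1$ the regret is still $O(1)$. For every $d\ge2$ the minimax regret is $T^{1/2-1/(4(d-1))}$ up to logarithmic factors, which is $T^{1/4}$ in the plane. If the loss is also exp-concave after an unknown, uniformly $C^2$ change of coordinates, the rate drops to $O(\sqrt{\ln T})$ for $d=2$ and to $\Theta(T^{1/2-1/d})$ for $d\ge3$.

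## 1 Mixability and Exp-concavity for an Unknown Loss

In each round $t=1,\dots,T$, we receive advice $a_{t,1},\dots,a_{t,N}\in\mathcal A$ from $N$ experts and choose a prediction $\hat a_t\in\mathcal A$. Then an outcome $y_t\in\mathcal Y$ occurs and we are shown the function $\ell_t=\ell(y_t,\cdot)$. Our *regret* is
$$\sum_{t=1}^T\ell_t(\hat a_t)-\min_i\sum_{t=1}^T\ell_t(a_{t,i}).$$
We are not told $\mathcal Y$ or $\ell$, so we do not know which functions may still appear.

**Mixability** The loss is *$\eta$-mixable* [3, 15] if every distribution $\pi$ on $\mathcal A$ has a substitute $a_\pi\in\mathcal A$ with
$$e^{-\eta\ell(y,a_\pi)}\ge\int e^{-\eta\ell(y,a)}\,\pi(\mathrm da)\qquad\text{for all }y\in\mathcal Y.\tag{1}$$
When $\ell$ is known, Vovk's aggregating algorithm then has regret at most $(\ln N)/\eta$. We cannot run it, because $a_\pi$ depends on outcomes that we have not seen.

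**Exp-concavity** The loss is *$\eta$-exp-concave* if every $e^{-\eta\ell(y,\cdot)}$ is concave. Then the mean of $\pi$ satisfies (1), so regret $(\ln N)/\eta$ is available without knowing $\ell$ [10].

Van Erven [5] gives conditions under which a mixable loss becomes exp-concave in another parameterization. Kamalaruban, Williamson and Zhang [9] construct such parameterizations for binary proper losses, and approximate ones for more classes. These constructions all use the loss. Van Erven ends by asking what exp-concavity has to offer over mixability. One thing it offers is that the loss may be unknown, and I will determine how large this advantage is.

Methods like MetaGrad [6] adapt to an unknown amount of exp-concavity, but only in the given parameterization. Barakat et al. [2] study online learning with losses that are convex in an unknown parameterization. Closest in spirit are Liu, Luo and Ratliff [13], who ask for forecasts of binary outcomes that are good for all mixable proper losses simultaneously, and find the rate $T^{1/3}$ up to logarithmic factors. Here there is a single loss, which is revealed gradually. For this problem I know of no earlier bound other than the $O(\sqrt{T\ln N})$ that holds without mixability.

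## 2 Rates

Let $R_{\rm mix}$ be the minimax regret over all outcome spaces and all $\eta$-mixable losses that satisfy Condition 2 below, for a forecaster who knows only $\mathcal A$, $N$, $T$ and $\eta$.

**Theorem 1.** *Assume Conditions 1 and 2 below. Let $0<\eta\le1$, $N\ge2$ and $T\ge\max\{2,\log_2N\}$, and put*
$$Q=\frac{\ln N}{\eta}\quad\text{if }d=1,\qquad Q=\frac{\ln N}{\eta}+\sqrt{\frac{\ln N}{\eta}}\;T^{\frac12-\frac1{4(d-1)}}\quad\text{if }d\ge2.$$
*There are constants $c,C>0$, depending only on $\mathcal A$, such that*
$$c\min\{Q,\sqrt{T\ln N}\}\le R_{\rm mix}\le C(\ln T)^3\min\{Q,\sqrt{T\ln N}\}.$$
*For $d=1$ the factor $(\ln T)^3$ can be omitted.*

For comparison, fix $\Lambda\ge2$. A *smooth parameterization* is a $C^2$ diffeomorphism $\psi$ of $\mathbb R^d$ such that $\psi^{-1}(\mathcal A)$ is convex and the first and second derivatives of $\psi$ and $\psi^{-1}$ have norm at most $\Lambda$. Define $R_{\rm par}$ like $R_{\rm mix}$, but for losses such that all $\ell(y,\psi(\cdot))$ are $\eta$-exp-concave for one smooth parameterization $\psi$. The forecaster knows $\Lambda$, but not $\psi$.

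**Theorem 2.** *Assume Conditions 1 and 2 below, and fix $\mathcal A$, $N\ge2$, $0<\eta\le1$ and $\Lambda\ge2$. As $T\to\infty$, the regret $R_{\rm par}$ is $O(1)$ for $d=1$, $O(\sqrt{\ln T})$ for $d=2$, and $\Theta(T^{1/2-1/d})$ for $d\ge3$.*

The two conditions are:

1. $\mathcal A\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $1$.
2. Every $\ell(y,\cdot)$ is convex and $1$-Lipschitz on $\mathcal A$.

The upper bounds are achieved by deterministic forecasters. The lower bounds also hold for the expected regret of randomized ones. The dependence on $T$ is summarized below, where $\tilde\Theta$ hides logarithmic factors.

| The unknown loss is | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| exp-concave as given [10] | $O(1)$ | $O(1)$ | $O(1)$ |
| exp-concave in a smooth parameterization | $O(1)$ | $O(\sqrt{\ln T})$ | $\Theta(T^{\frac12-\frac1d})$ |
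| mixable | $O(1)$ | $\tilde\Theta(T^{\frac14})$ | $\tilde\Theta(T^{\frac12-\frac1{4(d-1)}})$ |

## 3 The Technical Conditions

**Scale and convexity** The two constants $1$ in the conditions only fix the units. After a translation I may assume that $[-\kappa,\kappa]^d\subset\mathcal A$ for some $\kappa>0$. Then $\mathcal A$ lies in the unit ball and $2\kappa\sqrt d\le1$.

Within a round, losses differ by at most $1$. Together with convexity, this gives regret $O(\sqrt{T\ln N})$ for the exponentially weighted average [3, Theorem 2.2], which is one half of the upper bound in Theorem 1. The conditions require no regularity of the map $\pi\mapsto a_\pi$, and they allow inadmissible predictions.

**Midpoints** The upper bounds will use (1) only for uniform distributions on two points. Define
$$\tau_\gamma(\alpha,\beta)=\frac{\alpha+\beta}2-\gamma(\alpha-\beta)^2.$$
For $0<\gamma\le1/10$, the two partial derivatives of $\tau_\gamma$ are positive on the strip $|\alpha-\beta|\le2$, and they sum to $1$. For pairs in this strip and any real $E$ it follows that
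$$\alpha'\le\alpha+E,\quad\beta'\le\beta+E\quad\Longrightarrow\quad\tau_\gamma(\alpha',\beta')\le\tau_\gamma(\alpha,\beta)+E.\tag{2}$$
In particular, $\tau_\gamma(\alpha,\beta)\ge\min\{\alpha,\beta\}$.

From now on $\gamma=\eta/10$. We have $\ln\cosh x\ge x^2/2-x^4/12\ge5x^2/12$ for $|x|\le1$. Hence, on the same strip,
$$-\frac1\eta\ln\frac{e^{-\eta\alpha}+e^{-\eta\beta}}2=\frac{\alpha+\beta}2-\frac1\eta\ln\cosh\frac{\eta(\alpha-\beta)}2\le\tau_\gamma(\alpha,\beta).\tag{3}$$

## 4 Construction of the Forecasters and Proof of the Upper Bounds

### 4.1 From Midpoints to Regret

A *midpoint rule* is a map $M\colon\mathcal A\times\mathcal A\to\mathcal A$. Its error in round $t$ is
$$\operatorname{err}_t(M)=\sup_{a,b\in\mathcal A}\Big[\ell_t(M(a,b))-\tau_{\gamma/32}\big(\ell_t(a),\ell_t(b)\big)\Big]_+\in[0,1].$$
By (1) and (3), some rule has no error in any round. We will try to learn one.

**Lemma 1.** *Suppose we can choose rules $M_t$, using only $\ell_1,\dots,\ell_{t-1}$, such that $\sum_t\operatorname{err}_t(M_t)\le B$ for a known $B>0$. Then there is a forecaster with regret $O\big((\ln N)/\eta+\sqrt{B(\ln N)/\eta}\big)$.*

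To see this, let $0<\nu\le\gamma/16$ and $\epsilon=16\nu/\gamma$. In round $t$, use the probability weights $\pi_i\propto\exp(-\nu\sum_{s<t}\ell_s(a_{s,i}))$ and predict
$$\hat a_t=(1-\epsilon)\sum_i\pi_ia_{t,i}+\epsilon\sum_{i,j}\pi_i\pi_jM_t(a_{t,i},a_{t,j}).$$
Let $\bar\ell$ and $V$ be the mean and variance of $\ell_t(a_{t,i})$ under $\pi$. The squared difference of two independent copies has mean $2V$, so convexity gives
$$\ell_t(\hat a_t)\le\bar\ell-\nu V+\epsilon\operatorname{err}_t(M_t)\le-\frac1\nu\ln\sum_i\pi_ie^{-\nu\ell_t(a_{t,i})}+\epsilon\operatorname{err}_t(M_t).$$
The second step uses $e^x\le1+x+x^2$ for $x\le1$. The logarithms telescope over $t$, so the regret is at most $(\ln N)/\nu+16\nu B/\gamma$. Taking $\nu=\min\{\gamma/16,\sqrt{\gamma(\ln N)/(16B)}\}$ proves the lemma.

### 4.2 Scalar Predictions

Let $d=1$, and translate $\mathcal A$ into $[0,1]$. For each dyadic interval $I=[x,x']\subset\mathcal A$, with center $\mu$ and length $r$, let
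$$S_t(I)=\{m\in\mathcal A:\ \ell_s(m)\le\tau_\gamma(\ell_s(x),\ell_s(x'))\text{ for all }s\le t\}.$$
These are nested closed intervals, and they are nonempty by mixability. Let $m_t(I)$ be the point of $S_{t-1}(I)$ nearest to $\mu$. It moves monotonically away from $\mu$ as $t$ grows.

It never gets further than $\gamma r^2$ from $\mu$. Indeed, by convexity the constraint from round $s$ holds at the point that lies at distance $\gamma r|\ell_s(x)-\ell_s(x')|\le\gamma r^2$ from $\mu$, in the direction of the better endpoint. And the nearest point of a nonempty intersection of finitely many closed intervals is the nearest point of one of them.

Since $m_{t+1}(I)$ satisfies the constraint from round $t$, the violation
$$v_t(I)=[\ell_t(m_t(I))-\tau_\gamma(\ell_t(x),\ell_t(x'))]_+$$
is at most $|m_t(I)-m_{t+1}(I)|$. Thus $\sum_tv_t(I)\le\gamma r^2$.

Set $M_t(a,a)=a$. For $a\ne b$, choose a dyadic interval $I$ between $a$ and $b$ of length at least $|a-b|/4$, and set
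$$M_t(a,b)=\tfrac12m_t(I)+\tfrac12(a+b-\mu).$$
Let $L$ be the affine function that agrees with $\ell_t$ at $a$ and $b$, and let $D=\ell_t(b)-\ell_t(a)$. Convexity and (2) give
$$\ell_t(m_t(I))\le L(\mu)-\gamma D^2/16+v_t(I),\qquad\ell_t(a+b-\mu)\le L(a+b-\mu).$$
Averaging these shows that $\operatorname{err}_t(M_t)\le\sum_Iv_t(I)$. There are at most $1/r$ dyadic intervals of length $r$, so Lemma 1 applies with $B=2\gamma$. This proves the upper bound of Theorem 1 for $d=1$.

### 4.3 Higher Dimensions

Now let $d\ge2$. In this subsection constants depend only on $d$. Put
$$J=\Big\lceil\frac{\log_2T}{2(d-1)}\Big\rceil,\qquad\delta=2^{-J}.$$
At resolution $\delta$ there are about $\delta^{-2(d-1)}\approx T$ lines, and cutting planes can find a midpoint for a segment on each of them with $O(J)$ mistakes. The difficulty is that a midpoint may lie far from its line. One mistake may then cost a constant, whereas we can only afford about $\delta$ per line.

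I will therefore approach the midpoint in steps of increasing size. As in a skip list [14], only a fraction of order $2^{-k}$ of the segments will be allowed a sideways step of size $2^k\delta$.

**Extending the losses** Let $\Pi$ be the Euclidean projection onto $\mathcal A$, and for $x\in\mathbb R^d$ define
$$f_t(x)=\min_{a\in\mathcal A}\{\ell_t(a)+|x-a|\}+|x-\Pi x|.$$
This function is convex and $2$-Lipschitz. It equals $\ell_t$ on $\mathcal A$, and $\ell_t(\Pi x)\le f_t(x)$ for all $x$. For a segment $I=[x,x']$ of length at most $1$, put
$$\tau_t(I)=\tau_\gamma(f_t(x),f_t(x')),\qquad S_t(I)=\{m\in\mathcal A:\ f_s(m)\le\tau_s(I)\text{ for all }s\le t\}.$$
The sets $S_t(I)$ are compact, convex and nested. They are nonempty by (3) and mixability, applied to $\Pi x$ and $\Pi x'$.

**Candidates** Let $K_t(I)$ be the closed $\delta$-neighborhood of $S_t(I)$. Let $\mu$ be the center of $I$, and write the centroid of $K_{t-1}(I)$ as $\mu+z_t(I)$. (Enlarging the set before cutting it is a device from contextual search [12].) Then
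$$f_s(\mu+z_t(I))\le\tau_s(I)+2\delta\qquad\text{for all }s<t.\tag{4}$$
Our candidate goes only half way to the centroid, and we measure its violation with a smaller constant:
$$m_t(I)=\mu+\tfrac12z_t(I),\qquad v_t(I)=\big[f_t(m_t(I))-\tau_{\gamma/4}(f_t(x),f_t(x'))\big]_+.$$

**Lemma 2.** *(a) If $v_t(I)>0$, then $f_t(\mu+\theta z_t(I))\ge\tau_t(I)+v_t(I)$ for all $\theta\in[\frac12,2]$. (b) For each $I$, there are only $O(J)$ rounds with $v_t(I)>2\delta$.*

For (a), let $\bar f$ and $\Delta$ be the average and the difference of $f_t(x)$ and $f_t(x')$. Since $f_t(\mu)\le\bar f$, convexity along the ray from $\mu$ gives
$$f_t(\mu+\theta z_t(I))-\bar f\ge2\theta\big(f_t(m_t(I))-\bar f\big)=2\theta\big(v_t(I)-\gamma\Delta^2/4\big)\ge v_t(I)-\gamma\Delta^2.$$

For (b), suppose $v_t(I)>2\delta$. On $K_t(I)$ we have $f_t\le\tau_t(I)+2\delta$. So by (a) with $\theta=1$, the convex set $K_t(I)$ misses the centroid of $K_{t-1}(I)$. Grünbaum's theorem [7] says that a half-space with the centroid of a convex body on its boundary contains at most a fraction $1-1/e$ of its volume. The volume therefore shrinks by this factor. Since it always lies between the volumes of balls of radii $\delta$ and $2$, this happens only $O(J)$ times.

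**Grid segments** For each $r\in\{1,\frac12,\dots,\delta\}$, fix a $(\delta/r)$-net of the unit sphere with $O((r/\delta)^{d-1})$ elements. A *type* is a pair $(r,u)$ with $u$ in this net. For each type, extend $u$ to an orthonormal basis. I will call $\langle x,u\rangle$ the *height* of $x$, and the remaining coordinates $x^\perp\in\mathbb R^{d-1}$ its *offset*. Put $h=r/(8(J+1))$.

A *grid segment* of type $(r,u)$ is a possibly degenerate segment such that:

- it is parallel to $u$, has length at most $\min\{2r,1\}$, and lies in the ball of radius $2$ around the origin;
- the heights of its endpoints are in $h\mathbb Z$, and its offset is in $\delta\mathbb Z^{d-1}$.

It has *level $k$*, for $0\le k\le J$, if some coordinate of its offset is in $2^k\delta\mathbb Z$. Thus a segment may have several levels, and every grid segment has level $0$.

For given $r$, the number of choices for $u$ and the two heights is
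$$O\big((r/\delta)^{d-1}\cdot(J/r)\cdot J\big)=O(J^2\delta^{-(d-1)}),\tag{5}$$
where we used $d\ge2$. The number of offsets of level $k$ is $O(2^{-k}\delta^{-(d-1)})$.

**Step sizes** Let $I$ have level $k$. Define $s_{t,k}(I)$ as the smallest $s\in[0,1]$ for which the offset of the segment $(1-s)I+s\,m_t(I)$ has a coordinate in $2^{k+1}\delta\mathbb Z$. If there is no such $s$, or if $k=J$, let $s_{t,k}(I)=1$. In every case
$$s_{t,k}(I)\,|z_t(I)^\perp|=O(2^k\delta).\tag{6}$$
For $k<J$ this holds because no coordinate of the offset moves by more than $2^{k+1}\delta$. For $k=J$ it holds because $2^J\delta=1$.

**The midpoint rule** If $|b-a|<\delta$, set $M_t(a,b)=a$, which has error at most $\delta$. Otherwise choose a type with $r\le|b-a|<2r$ and with $u$ within $\delta/r$ of $(b-a)/|b-a|$. Start from the segment $[a,\,a+|b-a|u]$, whose second endpoint is within $2\delta$ of $b$. For $k=0,\dots,J$, do the following.

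1. *Snap.* If no point of the segment has height in $h\mathbb Z$, collapse it to its first endpoint and stop. Otherwise, pass to the largest subsegment whose endpoints have such heights, and round each coordinate of its offset toward zero to $\delta\mathbb Z$. Call the result $I_k$.
2. *Move.* Replace $I_k$ by $(1-s_k)I_k+s_km_t(I_k)$, where $s_k=s_{t,k}(I_k)$. If $s_k=1$, stop.

These operations keep the segment parallel to $u$ and inside the ball of radius $2$, and they never lengthen it. Rounding does not change a coordinate in $2^{k+1}\delta\mathbb Z$. So by induction $I_k$ is a grid segment of level $k$. The procedure ends with a single point $x_*$.

To analyse it, put $D=\ell_t(b)-\ell_t(a)$ and $\chi(p)=\ell_t(a)+pD$. Write the current segment as $[x,x']$ with $x'-x=\lambda|b-a|u$. I will keep track of numbers $p\in[0,1-\lambda]$ and $E$ such that
$$f_t(x)\le\chi(p)+E,\qquad f_t(x')\le\chi(p+\lambda)+E.\tag{7}$$
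Initially $p=0$, $\lambda=1$ and $E=4\delta$.

In a snap, replace $[p,p+\lambda]$ by the subinterval that corresponds to the retained subsegment. By convexity this preserves (7). Rounding then adds at most $2\sqrt d\,\delta$ to $E$. The value of $\lambda$ falls by at most $2h/r$, so $\lambda^2$ falls by at most $1/(2(J+1))$.

In a move, (2) and (7) give
$$f_t(m_t(I_k))\le\chi(p+\lambda/2)-\tfrac\gamma4\lambda^2D^2+E+v_t(I_k).$$
So by convexity (7) is preserved under the simultaneous update
$$p\leftarrow p+s_k\lambda/2,\qquad\lambda\leftarrow(1-s_k)\lambda,\qquad E\leftarrow E+s_kv_t(I_k)-\tfrac\gamma4s_k\lambda^2D^2.$$
Here $\lambda^2$ falls by at most $2s_k\lambda^2$.

Altogether $\lambda^2$ falls from $1$ to $0$, and the snaps account for at most half of this. Hence the terms $s_k\lambda^2$ from the moves sum to at least $1/4$. With the final value of $p$ we obtain
$$f_t(x_*)\le\chi(p)-\tfrac\gamma{16}D^2+O(J\delta)+\sum_ks_kv_t(I_k).$$

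Neither $x_*$ nor $p$ depends on $\ell_t$, so we may define
$$M_t(a,b)=\Pi\Big(\tfrac12x_*+\tfrac12\big(pa+(1-p)b\big)\Big).$$
Since $f_t(pa+(1-p)b)\le\chi(1-p)$ and $\chi(p)+\chi(1-p)=\ell_t(a)+\ell_t(b)$, it follows that
$$\operatorname{err}_t(M_t)\le O(J\delta)+(J+1)W_t,\qquad W_t=\max_{k,I}\ s_{t,k}(I)\,v_t(I).\tag{8}$$
The maximum is over all $k$ and all grid segments $I$ of level $k$, of any type.

**Counting the errors** In each round fix a maximizer $(k,I)$ in (8), and abbreviate $v=v_t(I)$ and $z=z_t(I)$. We have $v\le8$ and $|z|\le4$. There are three kinds of rounds.

*First kind: $v\le2\delta$.* These contribute at most $2\delta T$ to $\sum_tW_t$.

*Second kind: $2\delta<v\le24(|z^\perp|+\delta)$.* By (6), $W_t=O(2^k\delta)$. By Lemma 2(b), each segment occurs in $O(J)$ such rounds. So by (5), the contribution for given $r$ and $k$ is
$$O\big(J^2\delta^{-(d-1)}\cdot2^{-k}\delta^{-(d-1)}\cdot J\cdot2^k\delta\big)=O(J^3\delta^{3-2d}).$$
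Summing over $r$ and $k$ gives $O(J^5\delta^{3-2d})$.

*Third kind: $v>24(|z^\perp|+\delta)$.* Label such a round by:

- the type of $I$ and the heights of its endpoints;
- the power of two $\omega$ with $\omega\le v<2\omega$;
- the cell containing the offset of $I$, in a fixed partition of the offsets into $O(\omega^{-(d-1)})$ cells of diameter at most $\omega/8$;
- the class of $\zeta=\langle z,u\rangle$, where one class is $\{|\zeta|\le\delta\}$ and the others are given by the sign of $\zeta$ and $\lfloor\log_2|\zeta|\rfloor$.

No label occurs twice. For suppose that rounds $t<t'$ had the same label, and mark the quantities from round $t'$ by primes. Then $I'$ is a translate of $I$ with $|\mu'-\mu|\le\omega/8$, so (2) gives $\tau_t(I')\le\tau_t(I)+\omega/4$. Take $\theta=1$ if $|\zeta|\le\delta$, and $\theta=\zeta'/\zeta$ otherwise. Then $\theta\in[\frac12,2]$ and
$$|(\mu'+z')-(\mu+\theta z)|\le\omega/8+|z'^\perp|+2|z^\perp|+2\delta.$$
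Applying Lemma 2(a) to $I$ and (4) to $I'$, we get
$$\omega\le f_t(\mu+\theta z)-\tau_t(I)\le\frac\omega2+2(|z'^\perp|+\delta)+4(|z^\perp|+\delta)<\frac\omega2+6\cdot\frac{2\omega}{24}=\omega,$$
which is a contradiction.

For given $r$ and $\omega$ there are $O(J^3\delta^{-(d-1)}\omega^{-(d-1)})$ labels, and each contributes at most $2\omega$. Since $\omega\ge\delta$ and $d\ge2$, their total contribution is $O(J^3\delta^{3-2d})$. There are $O(J^2)$ choices of $r$ and $\omega$, so the third kind also contributes $O(J^5\delta^{3-2d})$.

Finally, our choice of $J$ ensures that $\delta^{3-2d}=O(\delta T)$. Thus (8) yields
$$\sum_t\operatorname{err}_t(M_t)=O(J^6\delta T)=O\big(T^{1-\frac1{2(d-1)}}(\ln T)^6\big),$$
and Lemma 1 completes the proof of the upper bound in Theorem 1.

### 4.4 Smooth Parameterizations

Let $\mathcal M$ be the set of all rules
$$M_\psi(a,b)=\psi\big(\tfrac12\psi^{-1}(a)+\tfrac12\psi^{-1}(b)\big)$$
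for smooth parameterizations $\psi$. In the setting of Theorem 2, (3) shows that one of them never has an error. So the sets $\mathcal M_t=\{M\in\mathcal M:\operatorname{err}_s(M)=0\text{ for all }s\le t\}$ are nonempty.

By Kolmogorov and Tikhomirov [11], a set of functions on a ball in $\mathbb R^d$ that is bounded in $C^2$ can be partitioned into $\exp(O(\epsilon^{-d/2}))$ cells of diameter at most $\epsilon$ in the supremum norm. We may translate the parameters so that $\psi(0)=0$, and then apply this to both $\psi$ and $\psi^{-1}$. Since $\psi$ is $\Lambda$-Lipschitz, we get partitions $\mathcal P_j$ of $\mathcal M$ into cells of diameter at most $2^{-j}$, with $\ln|\mathcal P_j|=O(2^{jd/2})$.

I will combine a multilevel entropy, as in [1], with Csiszár's projection argument [4]. Fix an integer $J\ge1$. For a finitely supported distribution $q$ on $\mathcal M$, let $q^j$ be the induced distribution on $\mathcal P_j$, and put
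$$\Psi(q)=\sum_{j=1}^J2^{-j}H(q^j),$$
where $H$ is Shannon entropy. Let $q_t$ maximize $\Psi$ among distributions on $\mathcal M_{t-1}$. A maximizer exists, because only the masses of the finitely many cells in the common refinement of $\mathcal P_1,\dots,\mathcal P_J$ matter. Let $M_t$ be the pointwise mean of $q_t$.

The derivative of $\Psi$ at $q_t$ in the direction of $q_{t+1}$ cannot be positive. Written out, this says that
$$\Psi(q_t)-\Psi(q_{t+1})\ge\sum_{j=1}^J2^{-j}\,\mathrm{KL}(q_{t+1}^j\,\|\,q_t^j).$$
Let $p_{t,j}=q_t\{M:\operatorname{err}_t(M)>2^{-j}\}$. Since $\operatorname{err}_t$ is $1$-Lipschitz in the supremum norm, the entire $\mathcal P_j$-cell of any such $M$ misses $\mathcal M_t$. Hence $\mathrm{KL}(q_{t+1}^j\|q_t^j)\ge-\ln(1-p_{t,j})\ge p_{t,j}$.

As $\operatorname{err}_t$ is convex and at most $1$, we conclude that
$$\operatorname{err}_t(M_t)\le2^{-J}+\sum_{j=1}^J2^{-j}p_{t,j}\le2^{-J}+\Psi(q_t)-\Psi(q_{t+1}).$$
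So Lemma 1 applies with
$$B=2^{-J}T+\sum_{j=1}^J2^{-j}\ln|\mathcal P_j|.\tag{9}$$
Taking $2^J\approx T$ gives $B=O(1)$ for $d=1$ and $B=O(\ln T)$ for $d=2$. For $d\ge3$, taking $2^J\approx T^{2/d}$ gives $B=O(T^{1-2/d})$. This proves the upper bounds in Theorem 2.

## 5 Hard Losses

The lower bounds use the familiar argument with random signs [3, 8]. The work lies in finding losses that remain mixable whichever signs are drawn. Write $k=\lfloor\log_2N\rfloor\le T$.

**Lemma 3.** *Suppose that for $t\le T$ there are functions $\ell_t^+,\ell_t^-$ and points $a_t^+,a_t^-\in\mathcal A$ such that*
$$\ell_t^++\ell_t^-\ge0\ \text{ on }\mathcal A,\qquad\ell_t^\sigma(a_t^\pm)=\pm\sigma\Delta\ \text{ for }\sigma=\pm1,$$
*where $\Delta>0$. Then there is advice such that every forecaster has expected regret at least $\frac\Delta2\sqrt{kT}$ on $\ell_1^{\sigma_1},\dots,\ell_T^{\sigma_T}$ for some choice of signs.*

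To prove this, draw the signs independently and uniformly. The forecaster's expected loss is then nonnegative. Form $k$ blocks of $n=\lfloor T/k\rfloor\ge T/(2k)$ rounds. For each way of choosing $+$ or $-$ per block, let one expert predict $a_t^+$ or $a_t^-$ accordingly. In the leftover rounds all experts predict $a_t^+$. A sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$ [3, Lemma A.9]. So the best expert has expected loss at most $-\Delta k\sqrt{n/2}\le-\frac\Delta2\sqrt{kT}$, as required.

Below, the $T$ selected functions will be regarded as one loss with $T$ outcomes.

### 5.1 Mixable Losses

**The classical term** The functions $(\sigma x_1+\eta x_1^2)/5$, for $\sigma=\pm1$, satisfy Condition 2 and are $\eta$-exp-concave. Repeat the block argument with advice $\pm\kappa e_1$, blocks of length $n=\min\{\lfloor T/k\rfloor,\lfloor\eta^{-2}\rfloor\}$, and advice $0$ in the leftover rounds. Since $\kappa\le\frac12$, the expected regret is at least
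$$\tfrac k5\big(\kappa\sqrt{n/2}-\eta\kappa^2n\big)\ge\tfrac1{25}\kappa k\sqrt n.$$
This is of order $\min\{(\ln N)/\eta,\sqrt{T\ln N}\}$, which settles the case $d=1$.

**Needles** Let $d\ge2$, write $x=(x_1,x^\perp)$, and put
$$\delta=\frac\kappa{10}\,T^{-\frac1{2(d-1)}},\qquad\varepsilon=\min\Big\{1,\sqrt{\frac\delta{3\eta}}\Big\}.$$
Choose $T$ distinct pairs $(p_j,q_j)\in\mathbb R^{d-1}\times\mathbb R^{d-1}$ from a grid of spacing $10\delta$ in $[-\kappa/2,\kappa/2]^{2(d-1)}$. *Needle $j$* is the line $x^\perp=p_j+q_jx_1$. Define
$$u_j(x)=x^\perp-p_j-q_jx_1,\qquad w(x)=\delta(2-x_1^2),$$
$$g_j=\sqrt{|u_j|^2+w^2}-w,\qquad G_j=g_j+g_j^2,\qquad\ell_j^\sigma(x)=\frac{\sigma\varepsilon x_1+G_j(x)}{16}.$$

We have $|p_j|,|q_j|\le\frac14$, so on $\mathcal A$ we have $0\le g_j\le|u_j|\le\frac32$ and $|\nabla g_j|\le2$. Hence $|\nabla G_j|\le8$, and $\ell_j^\sigma$ is $1$-Lipschitz. The function $G_j$ is nonnegative and vanishes on needle $j$. The two points of this needle with $x_1=\pm\kappa$ lie in $\mathcal A$, so the hypothesis of Lemma 3 holds with $\Delta=\varepsilon\kappa/16$.

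**Lemma 4.** *For every choice of signs, the functions $\ell_1^{\sigma_1},\dots,\ell_T^{\sigma_T}$ are convex and form an $\eta$-mixable loss.*

I will show that every line through $\mathcal A$ has its own parameterization in which all $T$ functions are $\eta$-exp-concave. This gives (1) for distributions on two points, and by induction for finitely supported distributions. That is enough, because the vector of right-hand sides in (1) lies in the convex hull of the compact set $\{e^{-\eta\ell(\cdot,a)}:a\in\mathcal A\}\subset\mathbb R^T$.

First consider a line $x^\perp=p+qx_1$, and let primes denote derivatives along it with respect to $x_1$. Then $u_j'=q-q_j$, $\delta\le w\le2\delta$, $|w'|\le2\delta$ and $w''=-2\delta$. With $R=\sqrt{|u_j|^2+w^2}$, differentiation and the Cauchy–Schwarz inequality give
$$g_j''\ge\frac{|wu_j'-w'u_j|^2}{R^3}+2\delta\Big(1-\frac wR\Big)\ge0.\tag{10}$$
Since $1\le1+2g_j\le4$, it follows that
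$$G_j''=(1+2g_j)g_j''+2(g_j')^2\ge g_j''+\tfrac18(G_j')^2.\tag{11}$$

Call needle $j$ *close* to the line if $|q-q_j|<4\delta$ and $|u_j|<\delta$ at some point of the line in $\mathcal A$. This forces $|p-p_j|<5\delta$, so at most one needle is close.

If needle $j$ is not close, then $g_j''\ge\delta/5$ at every point of the line in $\mathcal A$:

- Where $|u_j|\ge\delta$, the second term in (10) is at least $2\delta(1-2/\sqrt5)\ge\delta/5$.
- Where $|u_j|<\delta$, we must have $|u_j'|\ge4\delta$. Then the first term is at least $(2\delta^2)^2/(\sqrt5\,\delta)^3\ge\delta/5$.

Let $\sigma_*$ be the sign of the close needle, or $+1$ if there is none. Put $\eta_0=\eta/16$ and $\Gamma=2\eta_0\varepsilon\sigma_*$, and parameterize the line by $\theta=\int_0^{x_1}e^{-\Gamma s}\,\mathrm ds$. With $F_j=\sigma_j\varepsilon x_1+G_j$, the function $e^{-\eta\ell_j^{\sigma_j}}=e^{-\eta_0F_j}$ is concave in $\theta$ exactly when
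$$F_j''+\Gamma F_j'-\eta_0(F_j')^2=G_j''+\eta_0\varepsilon^2-\eta_0\big(G_j'+(\sigma_j-\sigma_*)\varepsilon\big)^2\tag{12}$$
is nonnegative. For the close needle this follows from (11), because $\sigma_j=\sigma_*$. For every other needle, the square in (12) is at most $2(G_j')^2+8\varepsilon^2$. By (11) and $\eta_0\le1/16$, the expression (12) is then at least
$$\frac\delta5-7\eta_0\varepsilon^2\ge\frac\delta5-\frac{7\delta}{48}>0.$$

On a line with constant $x_1$, both $w$ and the term $\sigma_j\varepsilon x_1$ are constant, and $g_j$ is convex. So (11) holds with respect to arc length, and no reparameterization is needed. We have also seen that $G_j''\ge0$ along every line, which gives convexity. This proves Lemma 4.

By Lemmas 3 and 4,
$$R_{\rm mix}\ge\frac{\kappa\varepsilon}{32}\sqrt{kT}\ge c'\min\Big\{\sqrt{T\ln N},\ \sqrt{\frac{\ln N}\eta}\,T^{\frac12-\frac1{4(d-1)}}\Big\}$$
for some $c'>0$ that depends only on $\kappa$. Together with the classical term, this completes the proof of Theorem 1.

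### 5.2 Losses with a Smooth Parameterization

Let $d\ge3$ and $r=\kappa T^{-1/d}/6$. Choose centers $c_1,\dots,c_T\in[-\kappa/2,\kappa/2]^d$ that are at least $6r$ apart. The open balls of radius $3r$ around them are disjoint and lie in $\mathcal A$. For a small constant $0<\xi\le1/8$, define
$$\ell_j^\sigma(x)=\frac\xi2\Big(\sigma(x-c_j)_1+\big[|x-c_j|^2-r^2\big]_+\Big).$$
These functions satisfy Condition 2. With $a_j^\pm=c_j\pm re_1$, Lemma 3 gives regret at least $\frac{\xi r}4\sqrt{kT}$, which is of order $T^{1/2-1/d}$.

We still need a parameterization for every choice of signs. Fix a smooth function $\beta$ that is supported in the open ball of radius $3$ and equals $\theta_1^2$ on the ball of radius $2$. Put
$$\psi(\theta)=\theta+\xi r^2\sum_j\sigma_j\,\beta\Big(\frac{\theta-c_j}r\Big)e_1.$$
Uniformly in $T$ and the signs, $\psi$ differs from the identity by $O(\xi r^2)$, its derivative differs from the identity by $O(\xi r)$, and its second derivative is $O(\xi)$. It fixes every point outside $\mathcal A$. So for small enough $\xi$ it is a smooth parameterization with $\psi^{-1}(\mathcal A)=\mathcal A$.

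Now $\ell_j^{\sigma_j}\circ\psi=\frac\xi2\max\{U,V\}$, where
$$U=\sigma_j(\psi-c_j)_1,\qquad V=U+|\psi-c_j|^2-r^2.$$
For small $\xi$, the function $V$ has Hessian at least the identity on $\mathcal A$ and gradient of norm at most $4$. So $e^{-\xi V/2}$ is concave.

Every point with $U\ge V$ lies in the open ball of radius $2r$ around $c_j$. On this ball $U=\sigma_j(\theta-c_j)_1+\xi(\theta-c_j)_1^2$, which has second derivative $2\xi$ and slope at most $2$ in absolute value. So $e^{-\xi U/2}$ is concave there.

It follows that $\min\{e^{-\xi U/2},e^{-\xi V/2}\}$ is concave near every point of $\mathcal A$, and hence concave on $\mathcal A$. The loss is therefore $1$-exp-concave, and so $\eta$-exp-concave, in the parameterization $\psi$. This completes the proof of Theorem 2.

## 6 Discussion

For a known loss, mixability and exp-concavity both give constant regret. For an unknown convex Lipschitz loss, this remains true in the worst case exactly when predictions are scalar. In higher dimensions mixability still improves on $\sqrt T$ by a power of $T$, but constant regret is lost.

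The exponents count how much the loss can hide. At accuracy $\delta$, a mixable loss can hide an independent sign on each of about $\delta^{-2(d-1)}$ lines. A smooth parameterization has room for only about $\delta^{-d/2}$ signs. Less smoothness still gives a gap: if $\psi$ and $\psi^{-1}$ are only $\Lambda$-Lipschitz, then $\ln|\mathcal P_j|=O(2^{jd})$ by [11], and (9) gives regret $O(T^{1/2-1/(2d)})$ for $d\ge2$. This is below the mixable rate for every $d\ge3$.

Some things are not settled here. I have not determined the logarithmic factors in Theorem 1, or whether $R_{\rm par}$ is bounded for $d=2$. The losses behind the polynomial lower bounds have $T$ outcomes and depend on the horizon. The forecasters use the whole function $\ell_t$ as feedback, and I make no claim that they are computationally practical.

### 6.1 Afterthought

The upper bound in terms of $Q$ does not require knowledge of $\eta$ either. Sections 4.2 and 4.3 use mixability only to ensure that the sets $S_t(I)$ are nonempty. So we can start with the guess $1$ for $\eta$, and halve the guess and restart whenever one of these sets becomes empty. The guess never falls below $\eta/2$, each round that causes a restart costs at most $1$, and the bounds for the successive guesses sum geometrically.
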